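\documentclass[11pt,letterpaper]{article}
\usepackage{mathpazo,amsmath,amsthm,amssymb,fullpage,booktabs,hyperref}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Phase}{\mathsf{Phase}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}

\begin{document}

\title{The Copy Complexity of Expectation-Value Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many copies of an $n$-dimensional state $\rho$ are needed to answer $T$ superposition queries to a table of the values $\tr(A_1\rho),\ldots,\tr(A_m\rho)$, each accurate to $\delta$. This is the oracle that links the two Gibbs samplers in the semidefinite programming algorithm of Brand\~ao and Svore. The answer is $\Theta(T^2/\delta^2)$, unless one makes $\Omega((\delta/T)^2\sqrt{\min(n,m)})$ calls to the observables. The lower bound holds even though the table may be chosen freely within the tolerance. So copies cannot be reused across queries in general, and even a fresh batch of polylogarithmic size for every query is not enough.

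The quadratic cost requires complex, non-commuting observables. For commuting observables $O(\log(m)/\delta^2)$ copies serve any number of queries. For real inputs we show that $\tilde O((T/\delta)^{4/3}+1/\delta^2)$ copies suffice and $\Omega(T/\delta)$ are necessary. The algorithm combines a compressed oracle with moment matching. The quadratic lower bound comes from a time-reversal symmetry which every table has, and which a device holding few copies cannot imitate.
\end{abstract}

\section{Introduction}

Quantum algorithms often need to look up expectation values of a state which is itself expensive to prepare. In the solver for semidefinite programs (SDPs) of Brand\~ao and Svore \cite{BS17}, one Gibbs sampler produces copies of a state $\rho$. A second sampler then queries, in superposition, a diagonal Hamiltonian whose entries are the rounded numbers $\lambda\tr(A_j\rho)+\mu b_j$. Any algorithm may serve as the second sampler, and each of its queries is paid for with a new batch of polylogarithmically many copies \cite[Section 4]{BS17}. Later solvers replaced the second sampler by a search. For that particular task the quantum OR lemma makes polylogarithmically many copies last through all the queries \cite{HLM17,BKL19,AG19}.

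What does this oracle cost when the algorithm calling it is arbitrary? The difficulty is that an estimate is not a table entry. An estimate is random and stays entangled with the copies that produced it, so a second query does not undo the first. Rounding does not remove the problem, since some values lie near the rounding thresholds. Still, we are free to choose any table within the tolerance, and for classical data this freedom is enough: one fixes a small sample and reports empirical means.

In this paper we show that for quantum data the freedom gives no saving in the worst case. Answering $T$ queries to accuracy $\delta$ takes as many copies as estimating one expectation value to accuracy $\delta/T$. We also show that the cost is polynomially smaller when the input is real.

\subsection{Expectation Values from Copies}

If the queries are classical, one can measure a new batch for each of them and remember the answers. This takes $O(T\log(T)/\delta^2)$ copies. Gentle measurements do better \cite{AR19,Sin25}, and Chen, O'Donnell, Pelecanos and Wright answer $T$ adaptive classical queries with $O(\sqrt T/\delta^2)$ copies \cite{COPW26}. Lower bounds for adaptive classical queries are derived from classical adaptive data analysis \cite{AR19,HLHP24}.

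If computation is free, shadow tomography \cite{Aar18} writes down the whole table, and $O(\log^2(m)/\delta^2)$ copies are now known to suffice \cite{JHL26,GPSTW26}. A lower bound polynomial in $T$, with $m$ polynomial in $T$, must therefore limit the access to the observables.

A quadratic copy cost is familiar from sample-based Hamiltonian simulation \cite{LMR14,KLLOY17}. There the operation to be implemented is a fixed function of $\rho$, and the lower bound follows because the operation reveals $\rho$ precisely. That argument does not apply here, as the example of classical data shows. Consistent rounding has also been studied for phase and amplitude estimation, where a unitary and its inverse are available \cite{TS13,Ral21}. We know of no earlier treatment of superposition queries to a freely chosen table built from copies.

\subsection{Problem Statement}

\noindent\textit{Input Model}: We are given $N$ copies of a state $\rho$ on $\mathbb C^n$, and black-box access to Hermitian matrices $A_1,\ldots,A_m$ of norm at most one, with $m\ge2$. As in the operator model of \cite{AG19}, a \emph{call} applies $\sum_j\ket j\bra j\otimes U_j$, possibly controlled or inverted. Here $U_j$ is a block-encoding of $A_j$, that is, a unitary whose block with an ancilla in $\ket0$ equals $A_j$. We refer to $j\in[m]$ as a \emph{label}.

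\medskip
\noindent\textit{Output}: Let $0<\delta\le1/4$. Fix any finite set of real numbers, encoded as bit strings, which contains the multiples of $\delta/2$ in $[-2,2]$. A \emph{$\delta$-table} is a function $f$ from $[m]$ to this set with
\[
|f(j)-\tr(A_j\rho)|\le\delta\qquad\text{for all }j.
\]
A \emph{query} to $f$ is the map $\ket{j,z}\mapsto\ket{j,z\oplus f(j)}$. A \emph{caller} is a quantum algorithm which makes at most $T$ queries and then accepts or rejects.

\begin{dfn}[Simulator]\label{def:sim}
Consider a circuit with private memory which holds $\rho^{\otimes N}$, contains $Q$ calls, and acts on the query register whenever the caller makes a query. It is a \emph{$(T,\delta,\varepsilon)$-simulator} for a class of inputs if, for every input in the class and every caller,
\begin{equation}\label{eq:sim}
\Pr[\text{accept with the circuit}]\ \ge\ \min_{\delta\text{-tables }f}\Pr[\text{accept with }f]-\varepsilon .
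\end{equation}
\end{dfn}

Exchanging acceptance and rejection gives the corresponding upper bound with a maximum. The definition asks only that guarantees which hold for \emph{all} accurate tables be preserved.

\section{Results}

Table \ref{tab} summarizes our bounds. The first row is elementary and is included for comparison. The main result is the lower bound in the last row.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Inputs & Copies sufficient & Copies necessary\\
\midrule
commuting $A_j$ & $O(\log(m)/\delta^2)$ & \\
real $\rho$ and $A_j$ & $\tilde O((T/\delta)^{4/3}+1/\delta^2)$ & $\Omega(T/\delta)$\\
arbitrary & $O(T^2/\delta^2)$ & $\Omega(T^2/\delta^2)$\\
\bottomrule
\end{tabular}
\caption{Copies needed for $T$ superposition queries at small constant error. The lower bounds assume that the number of calls satisfies Eq.~\eqref{eq:Q}.}
\label{tab}
\end{table}

\subsection{Main Ideas}

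The first idea is to keep the table in superposition, as in Zhandry's compressed oracle \cite{Zha19} and its versions for non-uniform distributions \cite{CMSZ19,HM21}. The $j$-th entry is steered by an empirical mean of $A_j$, through a rounding rule that depends smoothly on that mean. A query then disturbs the copies by $O(1/(\delta\sqrt N))$, which gives the general upper bound.

The second idea is that the disturbance need not be small, provided it looks like classical noise in the table. The empirical means have nearly Gaussian fluctuations. These are classical when
\begin{equation}\label{eq:weak}
\tr(\rho[A_j,A_k])=0\qquad\text{for all }j,k,
\end{equation}
a condition analogous to compatibility in multi-parameter metrology \cite{RJD16}. It holds for all real inputs. We weight the copies so that the third moments vanish too, using $3^3+4^3+5^3=6^3$. Lindeberg's replacement method \cite{Lin22} then leaves an error of order $(T/\delta)^4/N^3$, up to logarithms.

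The third idea gives the lower bound. Let $\rho$ be a pure state $\psi$, and let the observables project onto vectors $\cos\theta\,\psi+\sin\theta\,v$ for a random $v$. A simulator can turn copies of $\psi$ into copies of $v$, but it cannot remove a copy of $v$ that it has not made. Its state therefore depends on the phase of $v$ only through non-negative frequencies. We show that a caller can measure this frequency. When the caller talks to a table, it can also reverse the frequency, by negating the phases it computes from the table. So the frequency must be zero. This forces the simulated table to be symmetric about $\psi$ to precision $\delta/T$, and locating $\psi$ that well takes $\Omega(T^2/\delta^2)$ copies. The argument is in the spirit of the Wigner--Araki--Yanase theorem \cite{AY60}, with the conservation law supplied by black-box no-cloning \cite{Aar09}.

\subsection{The Algorithm}

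\head{Smooth Rounding:} Let $y_0<\dots<y_u$ be the shortest run of consecutive multiples of $\delta/2$ with $y_0\le-1$ and $y_u\ge1$. A \emph{cell} is a register with basis $\ket0,\ldots,\ket u$. Fix a smooth function $\chi$ which equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Let $V_k(x)$ rotate $\ket k$ towards $\ket{k+1}$ by the angle $\chi(2(x-y_k)/\delta)$, and put
\[
V(x):=V_{u-1}(x)\cdots V_1(x)V_0(x).
\]
For $y_k\le x\le y_{k+1}$ the state $V(x)\ket0$ is supported on $\ket k$ and $\ket{k+1}$. Only one factor varies at a time, so for an absolute constant $K$ the derivatives satisfy
\begin{equation}\label{eq:smooth}
\|V^{(p)}(x)\|\le(K/\delta)^p\qquad(1\le p\le4).
\end{equation}

\head{Weighted Means:} Divide the copies into $M=N/4$ blocks of four. Write $A_j^{(i,k)}$ for $A_j$ acting on the $k$-th copy of block $i$, and define
\begin{equation}\label{eq:X}
X_j:=\frac1{6M}\sum_{i=1}^M\left(3A_j^{(i,1)}+4A_j^{(i,2)}+5A_j^{(i,3)}-6A_j^{(i,4)}\right).
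\end{equation}
In the state $\rho^{\otimes N}$ this observable has mean $a_j:=\tr(A_j\rho)$ and variance at most $3/M$. We write $V(X_j)$ for the unitary which applies $V(x)$ to a cell when the copies lie in the eigenspace $X_j=x$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\begin{algorithm}[Expectation-Value Oracle]\label{alg}
Keep one cell for each label, initially in $\ket0$. On a query $\ket{j,z}$, do the following coherently:
\begin{enumerate}
\item Apply $V(X_j)$ to cell $j$ and the copies.
\item If cell $j$ holds $k$, replace $z$ by $z\oplus y_k$.
\item Apply $V(X_j)^\dagger$ to cell $j$ and the copies.
\end{enumerate}
\end{algorithm}
\end{minipage}}
\end{center}

Section \ref{sec:upper} contains the proof of the following.

\begin{thm}\label{thm:upper}
Fix $\varepsilon>0$. Algorithm \ref{alg} is a $(T,\delta,\varepsilon)$-simulator with
\begin{enumerate}
\item[(a)] $N=O(T^2/\delta^2)$ for all inputs;
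\item[(b)] $N=O\big((T/\delta)^{4/3}\log^{2/3}(m)+\log(m)/\delta^2\big)$ for inputs satisfying Eq.~\eqref{eq:weak};
\item[(c)] $N=O(\log(m)/\delta^2)$ for inputs with commuting $A_j$.
\end{enumerate}
It uses $\tilde O(T^2/\delta)$ calls and $\poly(T,1/\delta,\log(nm))$ other gates. In each case there is a distribution over $\delta$-tables, independent of the caller, which reproduces every caller's acceptance probability to within $\varepsilon$.
\end{thm}

Here and below the gate count assumes block-encodings with polylogarithmically many ancillas. Part (b) extends to every input if copies of $\rho^{\mathsf T}$ and calls to $A_j^{\mathsf T}$ are available as well. Indeed the state $\rho\otimes\rho^{\mathsf T}$ and the observables $(A_j\otimes I+I\otimes A_j^{\mathsf T})/2$ have the same expectation values and satisfy Eq.~\eqref{eq:weak}.

\subsection{Lower Bounds}

In Sections \ref{sec:tests} and \ref{sec:lower} we show that part (a) is optimal up to a constant factor.

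\begin{thm}\label{thm:lower}
There are constants $c,\varepsilon_0,T_0>0$ for which the following holds. Let $T\ge T_0$ and
\begin{equation}\label{eq:Q}
1\le Q\le c\,(\delta/T)^2\sqrt{\min(n,m)}.
\end{equation}
Every $(T,\delta,\varepsilon_0)$-simulator with $Q$ calls uses $N\ge cT^2/\delta^2$ copies. This is true already for the class of inputs where $\rho$ is pure and each $A_j$ is zero or a rank-one projector.
\end{thm}

For large $T$, Algorithm \ref{alg} satisfies Eq.~\eqref{eq:Q} once $n,m\ge(T/\delta)^9$. So the two bounds meet when states and labels have only $O(\log(T/\delta))$ qubits.

For $n=m$, the square root in Eq.~\eqref{eq:Q} cannot be replaced by a larger power. With $\tilde O(\sqrt n+\sqrt m)\poly(1/\delta)$ calls and $\poly(\log(nm),1/\delta)$ copies, one can learn a Gibbs state whose expectation values are within $\delta/2$ of those of $\rho$ \cite[Section 4.1]{AG19}. One can then prepare copies of that state and run Algorithm \ref{alg} on them.

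For real inputs a weaker bound survives, which still rules out any reuse of copies beyond a constant factor. It is proved in Appendix \ref{app:real}.

\begin{thm}\label{thm:real}
Under the assumptions on $T$ and $Q$ in Theorem \ref{thm:lower}, every $(T,\delta,\varepsilon_0)$-simulator for real inputs with $Q$ calls uses $N\ge cT/\delta$ copies.
\end{thm}

\subsection{Discussion and Open Questions}

The routine in \cite[Section 4]{BS17} uses the matrices only through Hamiltonian simulation, so it belongs to our model. It returns a good estimate for each label. Theorem \ref{thm:lower} shows that $T$ uses of it cannot in general be treated as $T$ queries to a table, and that no other efficient black-box routine with polylogarithmically many copies per query can be. This affects the freedom to plug in an arbitrary sampler. It does not affect the square-root speed-up for SDPs, which has since been obtained by methods that need no table built from copies \cite{AGGW17,BKL19,AG19}.

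Theorem \ref{thm:upper} restores that freedom at a higher price. Replacing $\tr(A_j\rho)$ by a $\delta$-table changes each Gibbs probability by a factor at most $e^{2|\lambda|\delta}$, so any $T$-query sampler can be run on Algorithm \ref{alg}. For a real SDP the Gibbs states are real, and part (b) applies.

We leave the following questions open:
\begin{itemize}
\item What is the exponent for real inputs? We only place it between $1$ and $4/3$. Our cancellation stops at the third moment, since fourth powers of real weights cannot sum to zero.
\item Our hard instances are not sparse. Does the quadratic bound hold for sparse matrices given entry by entry?
\item Our callers use lists of labels which the simulator does not know. Is there a computational problem that needs $\Omega(T^2)$ copies even when the calling algorithm may be rewritten?
\item Theorem \ref{thm:lower} is proved for a small constant error. Does it hold for error $1/3$?
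\end{itemize}

\section{Analysis of the Algorithm}\label{sec:upper}

We first describe the algorithm when the empirical means are numbers.

\begin{lem}\label{lem:lazy}
Replace each $X_j$ in Algorithm \ref{alg} by a real number $x_j$. The algorithm then behaves exactly as a random table $f$, where $f(j)=y_k$ with probability $|\bra kV(x_j)\ket0|^2$, independently for each $j$. If $|x_j-a_j|\le\delta/2$ for all $j$, then $f$ is always a $\delta$-table.
\end{lem}

\begin{proof}
Let $\mathbf V=\bigotimes_jV(x_j)$ act on the cells. A query equals Step 2 conjugated by $\mathbf V$, because the factors on the other cells cancel. The caller does not touch the cells, so the conjugations cancel between queries. We may thus start the cells in $\mathbf V\ket{0\cdots0}$ and perform only Step 2, which commutes with measuring them. For the last claim, $f(j)$ is within $\delta/2$ of the point of $[y_0,y_u]$ nearest to $x_j$, and that point is within $\delta/2$ of $a_j$.
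\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textit{Part (a):} Compare the algorithm with the run in which $x_j=a_j$. In that run the copies stay in their initial state. Let $\Omega$ purify this state. For any vector $\phi$ on the remaining registers, Eq.~\eqref{eq:smooth} gives
\[
\|(V(X_j)-V(a_j))(\phi\otimes\Omega)\|^2\le\frac{K^2}{\delta^2}\,\|(X_j-a_j)\Omega\|^2\|\phi\|^2\le\frac{3K^2}{\delta^2M}\|\phi\|^2 .
\]
The same holds for the adjoints. Different labels are orthogonal, so it also holds for superpositions of labels. There are $2T$ such steps, and hence the final states differ by $O(T/(\delta\sqrt M))$. Lemma \ref{lem:lazy} completes the argument.

\medskip
\noindent\textit{Part (b):} Write $X_j=a_j+M^{-1}\sum_iB_j^{[i]}$, where $B_j^{[i]}$ is a copy on block $i$ of
\[
B_j=\sum_{k=1}^4\gamma_k(A_j^{(k)}-a_j),\qquad(\gamma_1,\ldots,\gamma_4)=\tfrac16(3,4,5,-6).
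\]
Let $\langle\cdot\rangle$ denote expectation in $\rho^{\otimes4}$. A product of centered observables has mean zero if some copy occurs in it exactly once. Since $\sum_k\gamma_k^3=0$, we find
\[
\langle B_j\rangle=0,\qquad
\Sigma_{jk}:=\langle B_jB_k\rangle=\tfrac{86}{36}\big(\tr(\rho A_jA_k)-a_ja_k\big),\qquad
\langle B_jB_kB_l\rangle=0 .
\]
The matrix $\Sigma$ is positive semidefinite, and by Eq.~\eqref{eq:weak} it is real. A real Gaussian vector $g\sim\mathcal N(0,\Sigma)$ therefore has the same ordered moments as $(B_j)_j$ up to degree three.

We replace the operators $B^{[i]}_j$ by independent Gaussians $g^{[i]}_j$, one block at a time. Consider the step for block $i$, and condition on the Gaussians already introduced. Let $Y_j$ be the part of $X_j$ which does not involve block $i$. Let $p(t)$ be the caller's acceptance probability when $X_j=Y_j+tB_j$.

The number $p(t)$ is the expectation of a product of contractions. At most $4T$ of them depend on $t$, each being $\sum_j\ket j\bra j\otimes V(Y_j+tB_j)$ or its adjoint. Since $Y_j$ commutes with $B_j$, the $q$-th derivative of this factor is
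\[
\sum_j\ket j\bra j\otimes V^{(q)}(Y_j+tB_j)\,B_j^q .
\]
At $t=0$, only the powers $B_j^q$ act on block $i$. So $p^{(q)}(0)$ is a linear combination of the moments $\langle B_{j_1}\cdots B_{j_q}\rangle$, and the coefficients are the same when $B$ is replaced by $g$. After averaging over $g$, the two Taylor expansions agree up to order three. By the Leibniz rule and Eq.~\eqref{eq:smooth},
\[
|p^{(4)}(t)|\le(4TK\Lambda/\delta)^4,
\]
where $\Lambda=\max_j\|B_j\|\le4$ in one case and $\Lambda=\max_j|g_j|$ in the other. We have $\E\max_j|g_j|^4=O(\log^2m)$. Taking $t=1/M$ and summing over the blocks, the acceptance probability changes by
\[
O\!\left(\frac{(T/\delta)^4\log^2m}{M^3}\right).
\]
At the end, $X_j$ has become $a_j$ plus a Gaussian of variance at most $3/M$. Except with probability $2m\,e^{-M\delta^2/24}$, all these Gaussians are at most $\delta/2$ in absolute value, and Lemma \ref{lem:lazy} applies.

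\medskip
\noindent\textit{Part (c):} The algorithm commutes with measuring every copy in a common eigenbasis of the $A_j$. After this measurement $X_j$ is an average of $M$ independent variables in $[-3,3]$ with mean $a_j$. Apply Hoeffding's inequality, a union bound and Lemma \ref{lem:lazy}.

\medskip
\noindent\textit{Complexity:} One call gives a block-encoding of $X_j/3$, as a linear combination of the terms in Eq.~\eqref{eq:X}. To apply $V(X_j)$ we estimate the eigenvalue of $X_j$ by phase estimation, apply $V$ to the estimate, and undo the estimation. With precision $\zeta$ and failure probability $\xi$, Eq.~\eqref{eq:smooth} bounds the error by $K\zeta/\delta+2\sqrt\xi$. Making this a small multiple of $\varepsilon/T$ costs $\tilde O(T/\delta)$ calls per query. Finally, in every branch at most $T$ cells differ from $\ket0$, so the cells can be stored as a sorted list of length $T$, as in \cite{Zha19}.
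\end{proof}

\section{Testing a Simulator}\label{sec:tests}

This section constructs the callers used in both lower bounds.

\head{Conventions:} Let $\eta>0$ be a small absolute constant, fixed at the end. Constants in $O(\cdot)$ do not depend on $\eta$. For random vectors we write $x\approx y$ when $\E\|x-y\|^2=O(\eta)$. Set
\[
L=\lfloor c_1T/\delta\rfloor,\qquad s=\lceil L/\eta\rceil,\qquad\tau=\frac{\pi}{2L},\qquad\theta_k=(k+\tfrac12)\tau ,
\]
where $c_1$ is a small absolute constant. We take $T_0$ large enough that $\tau\le\min(\delta,\sqrt\eta)$. We fix a $(T,\delta,\eta)$-simulator with
\begin{equation}\label{eq:few}
N\tau^2\le\eta ,
\end{equation}
which satisfies Eq.~\eqref{eq:Q} with $c$ sufficiently small in terms of $\eta$. By purification we may assume that its gates are unitary. All our observables are projectors, and we use the self-inverse block-encodings
\begin{equation}\label{eq:enc}
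U_j=I\otimes\sigma_x+A_j\otimes(I-\sigma_x).
\end{equation}

\head{The Instances:} A \emph{list} is an array $J=(j_{k,i})$ of distinct labels, with rows $0\le k<L$ and columns $1\le i\le s$. Several random lists are always drawn uniformly subject to being disjoint. To \emph{plant} an orthonormal pair $(\psi,v)$ on $J$ is to set
\[
A_{j_{k,i}}=\ket{w_k}\bra{w_k},\qquad w_k=\cos\theta_k\,\psi+\sin\theta_k\,v .
\]
Labels on which nothing is planted have $A_j=0$. For a table $f$ define
\[
S_J(f):=\frac1s\sum_{k,i}\big(f(j_{k,i})-\cos^2\theta_k\big).
\]

\begin{lem}\label{lem:phase}
For each list $J$ and each sign there is a unitary circuit $\Phase^\pm_J$ with the following property. If $|f(j_{k,i})-\cos^2\theta_k|\le2\delta$ for all $k,i$, then $\Phase^\pm_J$ maps $\ket0$ to within distance $\eta$ of $e^{\pm iS_J(f)}\ket0$. The number of queries is at most $T$ and does not depend on $J$.
\end{lem}

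\begin{proof}
Prepare the uniform superposition over $(k,i)$ and query $f(j_{k,i})$. Rotate a qubit so that its amplitude on $\ket0$ is $(f(j_{k,i})-\cos^2\theta_k)/(2\delta)$, truncated to $[-1,1]$. Then undo the query and the preparation. This is a block-encoding of the number $S_J(f)/(2\delta L)$, and it can be controlled by controlling the rotation. Given a block-encoding of a Hermitian $H$, the operator $e^{itH}$ can be implemented to error $\eta$ with $O(|t|+\log(1/\eta))$ uses of it \cite{LC19,GSLW19}. For $t=\pm2\delta L$ this amounts to at most $T$ queries, if $c_1$ is small and $T_0$ is large.
\end{proof}

We write
\[
\Psi^\pm(\psi,v,J)
\]
for the joint final state of caller and simulator in the following run: the copies are $\psi^{\otimes N}$, the pair $(\psi,v)$ is planted on $J$, nothing else is planted, and the caller applies $\Phase^\pm_J$. Our instances will contain several lists. The next lemma says that a run does not notice the lists which its caller does not use.

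\begin{lem}\label{lem:hidden}
Fix the copies, a list $J$ and the observables on $J$. Let $\Psi$ be the final state when the caller applies $\Phase_J^\pm$ and all other observables vanish. Let $\Psi'$ be the final state when, in addition, pairs are planted on at most $2N+1$ further random lists. Then $\Psi'\approx\Psi$.
\end{lem}

\begin{proof}
This is the hybrid argument of \cite{BBBV97}. The run producing $\Psi$ does not depend on the further lists. At each call, its expected squared norm on their labels is thus at most $(2N+1)Ls/(m-Ls)$. It follows that
\[
\E\|\Psi'-\Psi\|^2\le\frac{4Q^2(2N+1)Ls}{m-Ls}.
\]
By Eq.~\eqref{eq:few} we have $(2N+1)Ls=O(L^4/\eta)$, so Eq.~\eqref{eq:Q} makes this at most $\eta$.
\end{proof}

A caller can hold a control register $r$ and apply $\Phase^\pm_{J_r}$ conditioned on it. This takes at most $T$ queries, because the branches share the query register. The simulator never acts on the control, so branch $r$ evolves exactly as a separate run of $\Phase^\pm_{J_r}$.

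The simplest such caller is $\Test^\pm(J,J')$. It starts a control qubit in $\ket+$, applies $\Phase^\pm_J$ or $\Phase^\pm_{J'}$, and accepts if the control is found in $\ket+$. If the two branches end in states $\Psi$ and $\Psi'$, it rejects with probability $\|\Psi-\Psi'\|^2/4$. For a table satisfying the hypothesis of Lemma \ref{lem:phase} on both lists, it accepts with probability
\begin{equation}\label{eq:test}
\tfrac12+\tfrac12\cos\big(S_J(f)-S_{J'}(f)\big)+O(\eta).
\end{equation}
We use it first to show that the simulator keeps no record of the labels.

\begin{lem}\label{lem:forget}
For every orthonormal pair $(\psi,v)$ and random lists $J,J'$,
\[
\Psi^\pm(\psi,v,J)\approx\Psi^\pm(\psi,v,J').
\]
If $\psi$ and $v$ are real, this requires the simulator to be correct only on real inputs.
\end{lem}

\begin{proof}
Let the state be $\psi$, and plant $(\psi,v)$ on both lists. The caller exchanges $j_{k,i}$ with $j'_{k,i}$ with probability $1/2$, independently for each $(k,i)$, and applies $\Test^\pm$ to the resulting lists. For any fixed $\delta$-table, $S_J-S_{J'}$ is then a sum of $Ls$ independent symmetric terms of size at most $2\delta/s$. Its second moment is at most $4\delta^2L/s\le\eta$. By Eq.~\eqref{eq:test} the caller accepts every $\delta$-table with probability $1-O(\eta)$, and by Eq.~\eqref{eq:sim} the same holds for the simulator.

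The exchanges change neither the instance nor the distribution of $(J,J')$. So the two branches of $\Test^\pm(J,J')$ end in states with mean squared distance $O(\eta)$. Now remove the unused list from each branch by Lemma \ref{lem:hidden}.
\end{proof}

\section{The Quadratic Lower Bound}\label{sec:lower}

\begin{thm*}[restatement of Theorem \ref{thm:lower}]
If $T\ge T_0$ and $Q$ satisfies Eq.~\eqref{eq:Q}, then every $(T,\delta,\varepsilon_0)$-simulator with $Q$ calls, for pure states and projectors of rank at most one, uses $N\ge cT^2/\delta^2$ copies.
\end{thm*}

\begin{proof}
We take $\varepsilon_0=\eta$ and derive a contradiction from Eq.~\eqref{eq:few}. Let $(\psi,v)$ be a Haar-random orthonormal pair in $\mathbb C^n$, independent of all lists. Decompose the final state according to its frequency in the phase of $v$:
\begin{equation}\label{eq:freq}
\Psi^\pm(\psi,e^{i\alpha}v,J)=\sum_{\ell\in\mathbb Z}e^{i\ell\alpha}\,\Psi^\pm_\ell(\psi,v,J).
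\end{equation}
The sum is finite, and its terms are orthogonal once we average over $v$. By Lemma \ref{lem:positive} below and Eq.~\eqref{eq:Q},
\begin{equation}\label{eq:band}
\Psi^\pm(\psi,v,J)\approx\sum_{\ell=0}^N\Psi^\pm_\ell(\psi,v,J).
\end{equation}

\medskip
\noindent\textit{The frequency is zero:} Put $R=2N+1$ and $\omega=e^{2\pi i/R}$. Draw random lists $J_0,\ldots,J_{R-1}$ and $J$. Let the state be $\psi$, and plant $(\psi,\omega^rv)$ on $J_r$ for each $r$. The list $J$ is used only in the analysis. The caller picks a sign at random, prepares a uniform superposition over $r$, and applies $\Phase^\pm_{J_r}$. It measures the control in the Fourier basis
\[
\ket{\hat\ell}=\frac1{\sqrt R}\sum_r\omega^{r\ell}\ket r,\qquad-N\le\ell\le N,
\]
and accepts with probability $(1+\sgn\ell)/2$.

Suppose the caller queries a $\delta$-table. Row $k$ of every list has true value $\cos^2\theta_k$, so Lemma \ref{lem:phase} applies. Up to error $\eta$, the control ends in the state $R^{-1/2}\sum_re^{\pm iS_{J_r}(f)}\ket r$. The two signs give complex conjugate vectors, and conjugation exchanges $\ell$ with $-\ell$. Thus every $\delta$-table is accepted with probability $1/2+O(\eta)$. By Definition \ref{def:sim}, the simulator must give
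\begin{equation}\label{eq:balance}
\Pr[\ell>0]=\Pr[\ell<0]+O(\eta).
\end{equation}

On the other hand, we can compute the state before the measurement when the caller talks to the simulator. We apply Lemma \ref{lem:hidden}, Lemma \ref{lem:forget} and Eq.~\eqref{eq:band} in each branch, noting that $(\psi,\omega^rv)$ is again Haar-random. The state is
\[
\approx\frac1{\sqrt R}\sum_r\ket r\,\Psi^\pm(\psi,\omega^rv,J_r)
\ \approx\ \frac1{\sqrt R}\sum_r\ket r\,\Psi^\pm(\psi,\omega^rv,J)
\ \approx\ \sum_{\ell=0}^N\ket{\hat\ell}\,\Psi^\pm_\ell(\psi,v,J).
\]
Hence $\Pr[\ell<0]=O(\eta)$ on average over the instance. By Eq.~\eqref{eq:balance} also $\Pr[\ell>0]=O(\eta)$, and therefore $\sum_{\ell=1}^N\E\|\Psi^\pm_\ell\|^2=O(\eta)$ for each sign. With Eq.~\eqref{eq:band} this gives $\Psi^+\approx\Psi^+_0$. The component $\Psi_0^+$ is unchanged by $v\mapsto-v$. Using Lemma \ref{lem:forget} once more, we obtain for random lists $J,J'$
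\begin{equation}\label{eq:mirror}
\Psi^+(\psi,v,J)\approx\Psi^+(\psi,-v,J').
\end{equation}

\medskip
\noindent\textit{No table is symmetric about two nearby states:} The projector onto $\cos\theta_k\,\psi+\sin\theta_k\,v$ depends only on $k$ modulo $2L$. For each $k\in\mathbb Z_{2L}$ assign this projector to a tuple $I_k$ of $s$ labels, with all labels distinct and random. Let all other observables vanish. For $b\in\{0,1\}$ put
\begin{equation}\label{eq:rotated}
\psi_b=\cos(b\tau)\,\psi+\sin(b\tau)\,v,\qquad v_b=-\sin(b\tau)\,\psi+\cos(b\tau)\,v .
\end{equation}
Let $J_b$ be the list with rows $I_{b+k}$, and $J'_b$ the list with rows $I_{b-1-k}$, for $0\le k<L$. We have $\theta_{b+k}=b\tau+\theta_k$ and $\theta_{b-1-k}=b\tau-\theta_k$. So for either value of $b$, our observables are exactly those obtained by planting $(\psi_b,v_b)$ on $J_b$ and $(\psi_b,-v_b)$ on $J'_b$.

By Lemma \ref{lem:hidden} and Eq.~\eqref{eq:mirror}, a simulator holding $\psi_b^{\otimes N}$ passes $\Test^+(J_b,J'_b)$ with average probability $1-O(\eta)$. Moreover
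\begin{equation}\label{eq:close}
\|\psi_0^{\otimes N}-\psi_1^{\otimes N}\|^2=2-2\cos^N\tau\le N\tau^2\le\eta .
\end{equation}
Consider the caller which picks $b$ at random and runs $\Test^+(J_b,J'_b)$. It follows that a simulator holding $\psi_0^{\otimes N}$ is accepted with average probability $1-O(\eta)$.

We now show that no $\delta$-table $f$ for $\psi_0$ does this well. The true values for $\psi_0$ and $\psi_1$ differ by at most $\tau\le\delta$, so Lemma \ref{lem:phase} applies to all four lists. Let $F_k$ be the average of $f$ over $I_k$, and set
\[
D_b:=S_{J_b}(f)-S_{J'_b}(f)=\sum_{k=0}^{L-1}(F_{b+k}-F_{b-1-k}).
\]
The difference of the two sums telescopes to $D_0-D_1=2(F_0-F_L)$. The true values on $I_0$ and $I_L$ are $\cos^2(\tau/2)$ and $\sin^2(\tau/2)$. Since $\tau\le\delta\le1/4$,
\begin{equation}\label{eq:gap}
F_0-F_L\in[\cos\tau-2\delta,\ \cos\tau+2\delta]\subseteq[0.45,\,1.5].
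\end{equation}
By Eq.~\eqref{eq:test}, up to $O(\eta)$ the table is accepted with probability
\[
\frac12+\frac{\cos D_0+\cos D_1}4\ \le\ \frac12+\frac12\left|\cos\frac{D_0-D_1}2\right|\ <\ 0.96 .
\]
For small $\eta$ this contradicts Definition \ref{def:sim}. Hence $N>\eta/\tau^2$, which is $\Omega(T^2/\delta^2)$ now that $\eta$ is fixed.
\end{proof}

It remains to justify Eq.~\eqref{eq:band}. The next lemma does not use correctness of the simulator.

\begin{lem}\label{lem:positive}
Fix a list and a sign, and let $(\psi,v)$ be a Haar-random orthonormal pair in $\mathbb C^n$. The components in Eq.~\eqref{eq:freq} satisfy
\[
\sum_{\ell<0}\E\|\Psi_\ell\|^2\le\frac{4Q^2}{n-1},\qquad\sum_{\ell>N}\E\|\Psi_\ell\|^2\le\frac{4Q^2}{n-1}.
\]
\end{lem}

\begin{proof}
Fix $\psi$, so that $v$ is uniform on the unit sphere of $\psi^\perp\cong\mathbb C^d$, with $d=n-1$. We regard the state of the run as a vector-valued function in $L^2$ of this sphere. Let $\Pi$ project onto the closed span of the holomorphic polynomials, those which involve $v$ but not $\bar v$. We claim that holomorphic functions $\Phi_1,\ldots,\Phi_d$ satisfy
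\begin{equation}\label{eq:hankel}
\Big\|(I-\Pi)\sum_x\bar v_x\Phi_x\Big\|^2\le\frac1d\sum_x\|\Phi_x\|^2 .
\end{equation}

Different degrees contribute orthogonal terms to both sides. So it suffices to treat scalar polynomials which are homogeneous of one degree $p$. Let $\langle\cdot,\cdot\rangle_F$ be the Fock inner product, in which $\|1\|_F=1$ and $\partial_x$ is the adjoint of multiplication by $v_x$. In degree $p$, the inner product on the sphere equals $\kappa_p\langle\cdot,\cdot\rangle_F$, where $\kappa_p=(d-1)!/(d+p-1)!$. With $\Delta=\sum_x\partial_x\Phi_x$ we get
\[
\Big\|\sum_x\bar v_x\Phi_x\Big\|^2=\kappa_{p+1}\sum_{x,y}\langle v_y\Phi_x,v_x\Phi_y\rangle_F=\kappa_{p+1}\Big(\sum_x\|\Phi_x\|_F^2+\|\Delta\|_F^2\Big).
\]
For $p=0$ we have $\Delta=0$. For $p\ge1$, pairing with holomorphic polynomials of degree $p-1$ shows that $\Pi\sum_x\bar v_x\Phi_x=(\kappa_p/\kappa_{p-1})\Delta$. This function has squared norm $(\kappa_p^2/\kappa_{p-1})\|\Delta\|_F^2\ge\kappa_{p+1}\|\Delta\|_F^2$. Subtracting, and using $\kappa_{p+1}/\kappa_p=1/(d+p)$, proves Eq.~\eqref{eq:hankel}.

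By Eq.~\eqref{eq:enc}, a call depends on $v$ only through the terms $\ket{w_k}\bra{w_k}\otimes(I-\sigma_x)$, which act on orthogonal labels. Multiplication by $\ket{w_k}$ is an isometry that preserves holomorphic functions. The factor $\bra{w_k}=\cos\theta_k\bra\psi+\sin\theta_k\bra v$ is controlled by Eq.~\eqref{eq:hankel}. Thus every call $U$ satisfies $\|(I-\Pi)U\Pi\|\le2/\sqrt d$. All other gates commute with $\Pi$, and the initial state is holomorphic. Hence $\|(I-\Pi)\Psi\|\le2Q/\sqrt d$. Holomorphic functions have no negative frequencies, which proves the first bound.

For the second, fix $v$ and let $\psi$ vary. The initial state $\psi^{\otimes N}$ is holomorphic in $\psi$, so the same argument bounds the negative frequencies in the phase of $\psi$. Multiplying both $\psi$ and $v$ by $e^{i\alpha}$ leaves the observables unchanged and multiplies $\Psi$ by $e^{iN\alpha}$. So $\Psi_\ell$ has frequency $N-\ell$ in the phase of $\psi$, which is negative when $\ell>N$.
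\end{proof}

\appendix

\section{The Lower Bound for Real Inputs}\label{app:real}

A real vector has no continuous phase, so Lemma \ref{lem:positive} is not available. What remains true is that the final state is close to a polynomial of degree $N$ in the pair $(\psi,v)$.

\begin{lem}\label{lem:realdeg}
Let $(\psi,v)$ be a Haar-random orthonormal pair in $\mathbb R^n$, and define $(\psi_1,v_1)$ by Eq.~\eqref{eq:rotated}. Suppose $N\ge1$ and $N/\sqrt n$ is below a small absolute constant. Then for every list $J$,
\[
\big(\E\|\Psi^+(\psi,v,J)-\Psi^+(\psi_1,v_1,J)\|^2\big)^{1/2}\le N\tau+O(QN/\sqrt n).
\]
\end{lem}

\begin{proof}
Let $G$ be an $n\times2$ matrix with independent $\mathcal N(0,1/n)$ entries. We take $\psi,v$ to be the columns of $W=G(G^{\mathsf T}G)^{-1/2}$. Let $\Pi$ now project onto the polynomials in $G$ of degree at most $N$.

We use Gaussian hypercontractivity \cite[Chapter 5]{Jan97}: a polynomial $\Phi$ of degree at most $p$, with values in a Hilbert space, satisfies $\|\Phi\|_q\le(q-1)^{p/2}\|\Phi\|_2$ for $q\ge2$. Put $Z=\|G^{\mathsf T}G-I\|$. The entries of $G^{\mathsf T}G-I$ are quadratic and have $L^2$ norm $O(1/\sqrt n)$, so $\|Z\|_q=O(q/\sqrt n)$. If $\Phi$ has degree at most $N+1$, H\"older's inequality then gives
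\begin{equation}\label{eq:holder}
\|Z\Phi\|_2\le\|Z\|_{2N+2}\,\|\Phi\|_{2+2/N}=O(N/\sqrt n)\,\|\Phi\|_2 .
\end{equation}

The first column $G_1$ is within distance $Z$ of $\psi$. So $\psi^{\otimes N}$ is within $e^{NZ}-1$ of the polynomial $G_1^{\otimes N}$. Expanding the exponential shows that this error has $L^2$ norm $O(N/\sqrt n)$.

Next consider a call applied to $\Phi=\Pi\Phi$. Each observable has the form $WPW^{\mathsf T}$ for a fixed $2\times2$ projector $P$. It differs from $GPG^{\mathsf T}$ by at most $3Z$ in norm, so by Eq.~\eqref{eq:holder} we may use the latter. In the Hermite basis, multiplication by $G_{x\beta}$ is $(\mathsf a_{x\beta}+\mathsf a_{x\beta}^\dagger)/\sqrt n$, where $\mathsf a_{x\beta}$ lowers the degree by one. The lowering part of $G^{\mathsf T}\Phi$ has degree at most $N-1$, so after multiplication by $GP$ it lies in the range of $\Pi$. The raising part has squared norm
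\[
\frac1n\sum_{\beta=1}^2\Big\|\sum_x\mathsf a_{x\beta}^\dagger\Phi_x\Big\|_2^2\le\frac{2(N+1)}n\|\Phi\|_2^2,
\]
because $\sum_x\mathsf a^\dagger_{x\beta}\mathsf a_{x\beta}\le N+1$ on polynomials of degree at most $N+1$. Since $\|G\|\le1+Z$, Eq.~\eqref{eq:holder} shows that multiplication by $GP$ increases this norm by at most a constant factor.

Thus every call $U$ satisfies $\|(I-\Pi)U\Pi\|=O(N/\sqrt n)$, and $\|(I-\Pi)\Psi^+\|_2=O(QN/\sqrt n)$. Rotating the two columns of $G$ by the angle $\tau$ preserves the Gaussian measure and takes $(\psi,v)$ to $(\psi_1,v_1)$. On the range of $\Pi$ this rotation has eigenvalues $e^{i\ell\tau}$ with $|\ell|\le N$, so it moves $\Pi\Psi^+$ by at most $N\tau$.
\end{proof}

\begin{thm*}[restatement of Theorem \ref{thm:real}]
If $T\ge T_0$ and $Q$ satisfies Eq.~\eqref{eq:Q}, then every $(T,\delta,\varepsilon_0)$-simulator for real inputs with $Q$ calls uses $N\ge cT/\delta$ copies.
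\end{thm*}

\begin{proof}
Suppose $N\tau\le\sqrt\eta$. We may assume $N\ge1$, and then Eq.~\eqref{eq:few} holds. Let $(\psi,v)$ be a Haar-random real pair and let the state be $\psi$. Draw random lists $J,J'$, and plant $(\psi,v)$ on $J$ and $(\psi_1,v_1)$ on $J'$. Row $k+1$ of $J$ then carries the same observable as row $k$ of $J'$. The caller exchanges $j_{k+1,i}$ with $j'_{k,i}$ with probability $1/2$, independently for all $0\le k<L-1$ and all $i$, and runs $\Test^+$. The exchanges preserve both the instance and the distribution of the lists.

With the simulator, Lemma \ref{lem:hidden} and Eq.~\eqref{eq:close} show that the two branches end in states $\approx\Psi^+(\psi,v,J)$ and $\approx\Psi^+(\psi_1,v_1,J')$. Lemmas \ref{lem:forget} and \ref{lem:realdeg}, together with Eq.~\eqref{eq:Q}, give
\[
\Psi^+(\psi,v,J)\approx\Psi^+(\psi,v,J')\approx\Psi^+(\psi_1,v_1,J').
\]
So the caller accepts with average probability $1-O(\eta)$.

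For a $\delta$-table, let $F_0$ be its average over the first row of $J$ and $F_L$ its average over the last row of $J'$. Then $S_J-S_{J'}$ equals $F_0-F_L$ plus a term of second moment at most $\eta$, coming from the exchanges. By Eqs.~\eqref{eq:test} and \eqref{eq:gap}, the table is accepted with probability at most $0.96+O(\sqrt\eta)$. For small $\eta$ this contradicts Definition \ref{def:sim}, so $N>\sqrt\eta/\tau$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Aar09} S.~Aaronson. Quantum copy-protection and quantum money. CCC 2009.
\bibitem{Aar18} S.~Aaronson. Shadow tomography of quantum states. STOC 2018. arXiv:1711.01053.
\bibitem{AR19} S.~Aaronson and G.~Rothblum. Gentle measurement of quantum states and differential privacy. STOC 2019. arXiv:1904.08747.
\bibitem{AG19} J.~van Apeldoorn and A.~Gily\'en. Improvements in quantum SDP-solving with applications. ICALP 2019. arXiv:1804.05058.
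\bibitem{AGGW17} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. FOCS 2017. arXiv:1705.01843.
\bibitem{AY60} H.~Araki and M.~Yanase. Measurement of quantum mechanical operators. Phys.\ Rev.\ 120, 622 (1960).
\bibitem{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. SIAM J.\ Comput.\ 26, 1510 (1997).
\bibitem{BKL19} F.~Brand\~ao, A.~Kalev, T.~Li, C.~Lin, K.~Svore and X.~Wu. Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning. ICALP 2019. arXiv:1710.02581.
\bibitem{BS17} F.~Brand\~ao and K.~Svore. Quantum speed-ups for semidefinite programming. FOCS 2017. arXiv:1609.05537.
\bibitem{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
\bibitem{CMSZ19} J.~Czajkowski, C.~Majenz, C.~Schaffner and S.~Zur. Quantum lazy sampling and game-playing proofs for quantum indifferentiability. Preprint, 2019.
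\bibitem{GSLW19} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. STOC 2019.
\bibitem{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781.
\bibitem{HM21} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. TQC 2021.
\bibitem{HLM17} A.~Harrow, C.~Lin and A.~Montanaro. Sequential measurements, disturbance and property testing. SODA 2017.
\bibitem{HLHP24} J.~Huang, L.~Lewis, H.-Y.~Huang and J.~Preskill. Predicting adaptively chosen observables in quantum systems. arXiv:2410.15501.
\bibitem{Jan97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{JHL26} F.~G.~Jeronimo, Q.~Huang and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
\bibitem{KLLOY17} S.~Kimmel, C.~Lin, G.~H.~Low, M.~Ozols and T.~Yoder. Hamiltonian simulation with optimal sample complexity. npj Quantum Inf.\ 3, 13 (2017).
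\bibitem{Lin22} J.~W.~Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Math.\ Z.\ 15, 211 (1922).
\bibitem{LMR14} S.~Lloyd, M.~Mohseni and P.~Rebentrost. Quantum principal component analysis. Nature Phys.\ 10, 631 (2014).
\bibitem{LC19} G.~H.~Low and I.~Chuang. Hamiltonian simulation by qubitization. Quantum 3, 163 (2019).
\bibitem{RJD16} S.~Ragy, M.~Jarzyna and R.~Demkowicz-Dobrza\'nski. Compatibility in multiparameter quantum metrology. Phys.\ Rev.\ A 94, 052108 (2016).
\bibitem{Ral21} P.~Rall. Faster coherent quantum algorithms for phase, energy, and amplitude estimation. Quantum 5, 566 (2021).
\bibitem{Sin25} P.~Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
\bibitem{TS13} A.~Ta-Shma. Inverting well conditioned matrices in quantum logspace. STOC 2013.
\bibitem{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.
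\end{thebibliography}

\end{document}
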